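# Max-Min Fairness in Known MDPs with Few Switches among Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an agent who controls a known communicating Markov decision process of diameter at most $D$ for $T$ steps, and who is judged by the smallest of $K$ realized average rewards. The agent uses deterministic stationary policies and may switch among them at most $N$ times. For fixed $K$ and large $T/D$, we determine the worst-case regret for every $N$, up to logarithmic factors. It is of order $1$ for $N\le K-2$, of order $(D/T)^{1/3}$ for $K-1\le N\le 2K-3$, and of order $(D/T)^{1/2}$ for $N\ge 2K-2$. The lower bounds also apply to agents who must learn the model. The upper bounds do not depend on the number of states or on any mixing time.

## 1. Model, and a Brief Literature Review

We study the MDP with max-min fairness (MDP-MMF) of Cheung (2020). An instance has a finite state space $\mathcal S$, a starting state $s_1$, finite action sets $\mathcal A_s$ and a known horizon $T$. Action $a_t$ at state $s_t$ yields a next state $s_{t+1}\sim p(\cdot|s_t,a_t)$ and a reward vector $V_t\in[0,1]^K$ with mean $v(s_t,a_t)$, where $K\ge2$. The two outcomes may be correlated. Write $Z_t=\sum_{q\le t}V_q$.

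As in that work, a *stationary policy* $\pi$ assigns one action $\pi(s)$ to each state.

**Assumption 1.** *The diameter is at most $D$, where $D\ge2$. That is, for all states $s,s'$, some stationary policy reaches $s'$ from $s$ in expected time at most $D$.*

Let $\mathcal G\subseteq[0,1]^K$ be the polytope of vectors $\sum_{s,a}v(s,a)x(s,a)$, where $x$ ranges over the probability distributions on state-action pairs that satisfy
$$\sum_a x(s,a)=\sum_{s',a'}p(s|s',a')x(s',a')\qquad\forall s\in\mathcal S.$$
The benchmark and the regret are
$$\mathsf{opt}=\max_{u\in\mathcal G}\min_k u_k,\qquad \mathrm{Reg}=\mathsf{opt}-\frac1T\min_k Z_{T,k}.$$

At time $t$ the agent selects a stationary policy $\pi_t$, using $s_t$, the history and private randomness, and plays $\pi_t(s_t)$. The agent makes *at most $N$ switches* if, almost surely, $\pi_{t+1}\ne\pi_t$ for at most $N$ values of $t$. Define
$$\mathrm{Reg}^*_K(N,D,T)=\sup_{\text{instances}}\ \inf_{\text{agents with at most }N\text{ switches}}\mathbb E[\mathrm{Reg}].$$
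The agent may depend on the instance. This quantity therefore measures the cost of balancing the rewards, apart from the cost of learning.

**Literature Review.** The learning algorithm TMWU-UCRL2 (Cheung, 2020) has regret $\tilde O(D/T^{1/3})$ plus a learning term. It makes $O(T^{2/3})$ switches, plus those needed for exploration. Both leading terms come from the thresholding criterion that balances the rewards, and we ask how far they can be reduced. Cheung (2019) gives a related trade-off between alternation and *anytime* regret on star-shaped instances. Our hard instance builds on these stars.

The closest result is by Simchi-Levi et al. (2019), on network revenue management with i.i.d. demand. When the distributions are known, a single threshold, set by the support size of a linear program, separates constant regret from regret $\tilde O(T^{-1/2})$. Our threshold $K-1$ is the same phenomenon. Their intermediate exponents are caused by learning, whereas our exponent $1/3$ and our second threshold arise with nothing to learn.

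Time sharing among stationary policies goes back at least to Altman & Shwartz (1993), in the infinite-horizon limit. Re-solving a fluid program once, at an adaptive time, appears in Reiman & Wang (2008). Chen et al. (2022) and Yu et al. (2026) obtain the rate $T^{-1/2}$ for learning constrained average-reward MDPs without a switching budget. Their bounds involve the separate bias spans of the reward and the constraint under an optimal policy, which the diameter does not control.

## 2. Algorithms SHARE and REPAIR

An optimal point of $\mathcal G$ is a mixture of at most $K$ vertices, which suggests running $K$ policies in turn. The difficulty is that these policies may mix very slowly, so their realized rewards can be far from their means. SHARE avoids such policies by adding a small *convex* bonus to the objective. REPAIR uses a second bonus, which tolerates larger fluctuations where they are cheap to correct. It then corrects them with at most $K-1$ further policies.

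Let $\Delta$ be the probability simplex in $\mathbb R^K$. For $\delta\in(0,1)$, set $\ell=\lceil\log_2(6K^2T/\delta)\rceil$. We write $C$ for absolute constants and $C_K$ for constants that depend only on $K$. Their values may change between lines.

**Scalarization.** For $\theta\in\mathbb R^K$, let $\rho(\theta)=\max_{u\in\mathcal G}\theta^\top u$. Under Assumption 1, there is a function $h_\theta:\mathcal S\to[0,D\|\theta\|_1]$ with
$$\rho(\theta)+h_\theta(s)=\max_{a\in\mathcal A_s}\Big\{\theta^\top v(s,a)+\sum_{s'}p(s'|s,a)h_\theta(s')\Big\}\qquad\forall s \tag{1}$$
(Puterman, 1994; Bartlett & Tewari, 2009). A policy is *greedy for $\theta$* if it attains these maxima. For $\theta\in\Delta$, let $\gamma(\theta)=\rho(\theta)-\mathsf{opt}$. By the minimax theorem, $\min_{\theta\in\Delta}\gamma(\theta)=0$.

**Convex bonuses.** Let $F$ be convex and differentiable near $\mathcal G$. Call $u\in\mathcal G$ *$F$-optimal* if it maximizes $\theta^\top u+F(u)$ over $\mathcal G$ for some $\theta\in\Delta$. Fix such a $\theta$, and let $\pi_u$ be greedy for $\theta+\nabla F(u)$.

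The *quadratic bonus* is $F_\kappa(u)=\kappa\|u\|_2^2/(2K)$, for $\kappa\in(0,1]$. By strict convexity, the set $\mathcal E_\kappa$ of $F_\kappa$-optimal points consists of vertices of $\mathcal G$. Since $0\le F_\kappa\le\kappa/2$,
$$\rho(\theta)-\kappa/2\ \le\ \rho_\kappa(\theta):=\max_{u\in\mathcal E_\kappa}\theta^\top u\ \le\ \rho(\theta)\qquad\forall\theta\in\Delta. \tag{2}$$

**Time sharing.** For $z\in\mathbb R^K$, $n>0$ and a finite family $\mathcal E$ of vectors, consider
$$\mathsf{LP}(z,n,\mathcal E):\quad\max\ \zeta\quad\text{s.t.}\quad \zeta\mathbf 1\le z+\sum_{u\in\mathcal E}y_uu,\quad\sum_{u\in\mathcal E}y_u=n,\quad y\ge0.$$
We always take an optimal solution that is a vertex of the feasible region. Two standard facts are needed.

- **(LP1)** The value is $\min_{\theta\in\Delta}[\theta^\top z+n\max_{u\in\mathcal E}\theta^\top u]$. For any minimizer $\theta$, every $u$ with $y_u>0$ maximizes $\theta^\top u$ over $\mathcal E$.
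- **(LP2)** At most $K$ of the $y_u$ are positive. If exactly $K$ are, then all $K$ reward constraints are tight. Together with $\sum y_u=n$, they form a nonsingular system in $\zeta$ and the positive $y_u$.

Durations are rounded up or down so that they fill the available number of steps.

> **Algorithm 1: SHARE**
> 1. Set $\kappa=\ell(K^2D/T)^{1/3}$. If $\kappa>1$, run any one policy throughout.
> 2. Otherwise solve $\mathsf{LP}(0,T,\mathcal E_\kappa)$. For each $u$ with $y_u>0$, run $\pi_u$ for $y_u$ steps.

**The entropic bonus.** For a large absolute constant $C_1\ge1$, set
$$\epsilon=(D/T)^{1/4},\qquad T_2=\lceil C_1(K\ell)^{3/2}\epsilon T\rceil,\qquad T_1=T-T_2.$$
REPAIR runs any one policy throughout, unless
$$C_1(K\ell)^{3/2}\epsilon\le1/4. \tag{3}$$
Assume (3). Then $K\ell\epsilon\le1/4$ and $T_2\le2C_1(K\ell)^{3/2}\epsilon T\le T/2$.

The vectors $\theta/(\gamma(\theta)+\epsilon)$, for $\theta\in\Delta$, form a compact set that spans $\mathbb R^K$. Choose $w_1,\dots,w_K$ in this set to maximize $|\det(w_1,\dots,w_K)|$. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). By Cramer's rule, every member of the set is a combination of the $w_i$ with coefficients in $[-1,1]$. Hence
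$$|\theta^\top y|\le(\gamma(\theta)+\epsilon)\|y\|_W\quad\forall\theta\in\Delta,\ y\in\mathbb R^K,\qquad\text{where }\|y\|_W=\sum_i|w_i^\top y|. \tag{4}$$
Define
$$g_i(u)=1+\rho(w_i)-w_i^\top u,\qquad F_{\rm ent}(u)=\epsilon^2\sum_{i=1}^Kg_i(u)\ln g_i(u).$$
We have $\|w_i\|_1\le1/\epsilon$. On $\mathcal G$, it follows that $1\le g_i\le1+1/\epsilon$, that $1+\ln g_i\le\ell$, and that $\|\nabla F_{\rm ent}\|_1\le K\ell\epsilon\le1$.

> **Algorithm 2: REPAIR**
> 1. Solve $\mathsf{LP}\big(0,1,\{u+F_{\rm ent}(u)\mathbf 1:u\text{ a vertex of }\mathcal G\}\big)$. Let $u^j$ be the vertices with positive weights $\lambda_j$, and let $u^\circ$ be one of largest weight.
> 2. Run each $\pi_{u^j}$, defined through $F_{\rm ent}$, for $\lambda_jT_1$ steps. End with $\pi_{u^\circ}$.
> 3. Solve $\mathsf{LP}(Z_{T_1},T_2,\mathcal E_\epsilon)$. Let $\hat u^j$ be the points with positive weights $y_j(T_1)$. If there are fewer than $K$, set $\tau=T_1$ and go to Step 5.
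> 4. Keep running $\pi_{u^\circ}$. Interpolate $Z_t$ linearly between integer times, and define $y(t),\zeta(t)$ by $\zeta(t)\mathbf 1=Z_t+\sum_jy_j(t)\hat u^j$ and $\sum_jy_j(t)=T-t$. Let $\tau$ be the first time at which some $y_j$ vanishes. Stop after time step $\lceil\tau\rceil$.
> 5. For each $j$ with $y_j(\tau)>0$, run $\pi_{\hat u^j}$, defined through $F_\epsilon$, for $y_j(\tau)$ steps.

Each $u^j$ is $F_{\rm ent}$-optimal, by (LP1) and because a convex function attains its maximum over $\mathcal G$ at a vertex. In Step 4, $y(t)$ is well defined and continuous by (LP2). It starts positive and would sum to zero at time $T$. Hence $\tau\le T$ and $y(\tau)\ge0$, and the value of $\tau$ is known after time step $\lceil\tau\rceil$.

Step 2 uses at most $K$ policies, and Step 5 uses at most $K-1$. So REPAIR makes at most $2K-2$ switches.

**A hard instance.** Let $L=D^{2/3}T^{1/3}$ and $\beta=1/(4K)$. The instance $\mathcal M$ has a hub, where the agent starts, and states $(i,r)\in\{1,\dots,K\}^2$. We call $i$ the *branch* and $r$ the *regime*. Below, $e_i$ is the $i$th unit vector.

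| State | Action | Reward | Transition |
|---|---|---|---|
| hub | enter $(i,r)$ | $0$ | to $(i,r)$ with probability $1/(D-1)$; otherwise remain |
| $(i,r)$ | stay | $(1-\beta)e_i+\beta e_r$ | with probability $1/L$ redraw $r$ uniformly; otherwise remain |
| $(i,r)$ | leave | $0$ | to the hub |

The diameter is at most $D$. The coordinates of each reward sum to at most $1$. The uniform distribution on the stay actions is feasible and has mean reward $\mathbf 1/K$. Hence $\mathsf{opt}=1/K$.

The intuition is as follows. The regime creates noise of size $\sqrt{TL}$ in $K-1$ dimensions. Suppressing it by returning to the hub costs about $TD/L$, and $L$ is chosen to make the two amounts equal. Visiting all branches takes $K-1$ switches. Cancelling the noise near the end takes $K-1$ more, since each switching time supplies one real parameter.

## 3. Main Results and Analysis

**Theorem 1.** *For every $K\ge2$ there is $c_K>0$ such that the following hold whenever $D\ge2$ and $T\ge D/c_K$, even for agents who know the instance.*

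*(a) On $\mathcal M$, every agent with at most $K-2$ switches has $\mathrm{Reg}\ge3/(4K)$.*

*(b) On $\mathcal M$, every agent with at most $2K-3$ switches has $\mathbb E[\mathrm{Reg}]\ge c_K(D/T)^{1/3}$.*

*(c) On some two-state instance of diameter $D$, every agent has $\mathbb E[\mathrm{Reg}]\ge c_K\sqrt{D/T}$.*

*For every $N$, the bound in (b) also holds for agents who may switch only at $N$ times fixed in advance, with $c_K$ replaced throughout by some $c_{K,N}>0$.*

**Theorem 2.** *Consider a known instance that satisfies Assumption 1, and let $\delta\in(0,1)$.*

*(a) SHARE makes at most $K-1$ switches, at times fixed in advance. With probability at least $1-\delta$,*
$$\mathrm{Reg}\le C\,\ell\,(K^2D/T)^{1/3}.$$

*(b) REPAIR makes at most $2K-2$ switches. With probability at least $1-\delta$,*
$$\mathrm{Reg}\le C\,(K\ell)^3\sqrt{D/T}.$$

Taking $\delta=1/T$ and using $\mathrm{Reg}\le1$ gives the whole trade-off.

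**Corollary 1.** *Fix $K\ge2$, and let $D\ge2$ and $T\ge D/c_K$. Up to factors that depend on $K$ and powers of $\log T$,*
$$\mathrm{Reg}^*_K(N,D,T)\asymp\begin{cases}1,&N\le K-2,\\ (D/T)^{1/3},&K-1\le N\le2K-3,\\ (D/T)^{1/2},&N\ge2K-2.\end{cases}$$

In a known model, the rate $T^{-1/3}$ of Cheung (2020) thus needs only $K-1$ switches, and its factor $D$ becomes $D^{1/3}$. A better exponent needs exactly $2K-2$ switches. With any bounded number of switches, it also needs switching times that depend on the observations. We make no claim about running time, about randomized stationary policies, or about the additional switches that learning requires.

### 3.1. Proof of Theorem 1

On $\mathcal M$, let $Q=KT\cdot\mathrm{Reg}=T-K\min_kZ_{T,k}$. Call a step *idle* if its reward is zero. For every unit vector $w\perp\mathbf 1$,
$$\#\{\text{idle steps}\}=T-\mathbf 1^\top Z_T\le Q,\qquad|w^\top Z_T|\le\big\|Z_T-(\min_kZ_{T,k})\mathbf 1\big\|_1\le Q. \tag{5}$$

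**Part (a).** A stationary policy has one action at the hub, so entering all branches takes $K$ different policies. With at most $K-2$ switches, some branch $i$ is never entered. Then $Z_{T,i}\le\beta T$, and $\mathrm{Reg}\ge3/(4K)$.

**A reference process.** Let the coins $\chi_t\sim\mathrm{Bernoulli}(1/L)$ and the uniform draws $\omega_t\in\{1,\dots,K\}$ all be independent. Realize $\mathcal M$ so that a stay action at time $t$ redraws the regime exactly when $\chi_t=1$, with new value $\omega_t$. Starting from any $\tilde r_1$, set $\tilde r_{t+1}=\omega_t$ if $\chi_t=1$, and $\tilde r_{t+1}=\tilde r_t$ otherwise. The agent has no influence on $\tilde r$. Put
$$\xi_t=\beta(e_{\tilde r_t}-\mathbf 1/K).$$

Let $\mathcal F_t$ be generated by the agent's private randomness and $(s_q,\tilde r_q)_{q\le t}$. A *run* is an interval of steps under one policy. Its length may be adaptive, but whether it includes step $t$ is determined by $\mathcal F_t$.

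The next two lemmas are proved in Appendix A. The first says that, unless a run is often idle, its reward is close to a constant drift plus the reference noise.

**Lemma 1.** *Suppose $T\ge D$. For each policy $\pi$ and state $s$ of $\mathcal M$, there is a vector $u(\pi,s)$ with the following property. If a run $I$ of $\pi$ starts at $s$ and has $\nu$ idle steps, then, conditionally on the history at its start,*
$$\mathbb E\Big\|\sum_{t\in I}\big(V_t-u(\pi,s)-\xi_t\big)\Big\|_1\le C_KL\sqrt{(\mathbb E\nu+L)/D}.$$

**Lemma 2.** *Let $1\le L\le n$, and let $w\perp\mathbf 1$ be a unit vector. For every initial value $\tilde r_1$, every $a\in\mathbb R$ and every $x\ge0$,*
$$\Pr\Big[\Big|a+\sum_{t=1}^nw_{\tilde r_t}\Big|\le x\Big]\le C_K\frac{x+L}{\sqrt{nL}}.$$

Let $\mathcal U$ be the set of all vectors $u(\pi,s)$. The numbers of states and policies depend only on $K$, so $|\mathcal U|\le C_K$.

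**Part (b).** Let $R=D^{1/3}T^{2/3}$, so that $R=\sqrt{TL}=L\sqrt{R/D}$. Let $\alpha>0$ be small in terms of $K$, and assume $T/D\ge\alpha^{-3}$. Then $L\le\alpha R$ and $R\le\alpha T$. Suppose for contradiction that $\mathbb EQ\le\alpha R$.

Let $n=\lfloor T/(4K)\rfloor$ and $t_0=T-n$. For small $\alpha$ we have $n\ge T/(8K)\ge L$. Let $\mathcal V$ be the event that the agent plays stay in every branch by time $t_0$. Outside $\mathcal V$, some type receives at most $\beta T+n\le T/(2K)$, so $Q\ge T/2$. Hence $\Pr[\mathcal V^c]\le2\alpha^2$.

The switches divide the last $n$ steps into at most $2K-2$ runs. On $\mathcal V$, at least $K-1$ switches have been spent by time $t_0$, so there are **at most $K-1$ runs**. For $t>t_0$, let $u_t\in\mathcal U$ be the vector of the run containing $t$, and set
$$X=\Big\|\sum_{t>t_0}(V_t-u_t-\xi_t)\Big\|_1.$$
Lemma 1, Jensen's inequality and (5) give
$$\mathbb EX\le C_KL\sqrt{(\mathbb EQ+L)/D}\le C_K\sqrt\alpha R.$$
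By Markov's inequality, with probability at least $1/2$,
$$\mathcal V\text{ holds and }Q+X\le C_K\sqrt\alpha R. \tag{6}$$

For each tuple $(u^1,\dots,u^{K-1})\in\mathcal U^{K-1}$, fix a unit vector $w$ orthogonal to $\mathbf 1$ and to $u^j-u^1$ for $2\le j\le K-1$. These are $K-1$ linear conditions in $\mathbb R^K$, so $w$ exists.

On the event (6), some tuple contains every $u_t$ with $t>t_0$. For this tuple, $w^\top u_t=w^\top u^1$ for all $t>t_0$, whatever the switching times were. By (5),
$$\Big|w^\top Z_{t_0}+n\,w^\top u^1+\beta\sum_{t>t_0}w_{\tilde r_t}\Big|\le Q+X\le C_K\sqrt\alpha R. \tag{7}$$

Now fix any tuple and condition on $\mathcal F_{t_0+1}$, which determines the first two terms on the left. Since $\sqrt{nL}\ge R/\sqrt{8K}$, Lemma 2 shows that the left side of (7) is this small with probability at most $C_K\sqrt\alpha$. A union bound over the tuples gives $1/2\le C_K\sqrt\alpha$, which is false for small $\alpha$. Therefore
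$$\mathbb E[\mathrm{Reg}]\ge\frac{\alpha R}{KT}=\frac\alpha K\Big(\frac DT\Big)^{1/3}.$$

**Fixed switching times.** Cut the last $n$ steps at the permitted times, and let the constants depend on $N$ as well. Then (6) still holds with probability at least $1/2$. The sum $\sum_{t>t_0}u_t$ now takes at most $|\mathcal U|^{N+1}$ values. Fix any unit vector $w\perp\mathbf 1$ and take the union bound over these values. The same contradiction follows.

**Part (c).** Take states $r\in\{1,2\}$, each with one action and reward $e_r+\sum_{k\ge3}e_k$. The state is redrawn uniformly with probability $2/D$. The diameter is $D$, $\mathsf{opt}=1/2$, and $\mathrm{Reg}=|Z_{T,1}-Z_{T,2}|/(2T)$.

Apply Lemma 2 with two regimes, $L=D/2$ and $w=(1,-1)/\sqrt2$. For a small absolute constant $c$ and large $T/D$, we get $|Z_{T,1}-Z_{T,2}|\ge c\sqrt{DT}$ with probability at least $1/2$. ∎

### 3.2. Proof of Theorem 2

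The proof combines two concentration bounds, established in Appendix B, with Lemma 3 below. In both propositions, $Z_n$ is the reward collected in $n$ steps of $\pi_u$ from an arbitrary state.

**Proposition 1.** *Let $u$ be $F_\kappa$-optimal. With probability at least $1-2KT2^{-\ell}$,*
$$\|Z_n-nu\|_\infty\le C\ell^{3/2}\sqrt{KDn/\kappa}\qquad\forall n\le T.$$

**Proposition 2.** *Assume (3), let $u$ be $F_{\rm ent}$-optimal, and set $H=D/\epsilon^2=\epsilon^2T$. With probability at least $1-3KT2^{-\ell}$,*
$$|w_i^\top(Z_n-nu)|\le C\ell^{3/2}\Big(H+\sqrt{g_i(u)Hn}\Big)\qquad\forall i,\ \forall n\le T.$$
*The constant $C$ does not depend on $C_1$.*

**Part (a).** The bound is trivial if $\kappa>1$. Otherwise, (LP1) and (2) show that the program has value at least $T(\mathsf{opt}-\kappa/2)$. By (LP2) there are at most $K$ runs. Rounding costs at most $K$. Proposition 1 and the Cauchy–Schwarz inequality give, with probability at least $1-\delta$,
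$$T\cdot\mathrm{Reg}\le\kappa T/2+K+C\ell^{3/2}K\sqrt{DT/\kappa}\le C\kappa T.$$

**Part (b).** The switches were counted in Section 2. If (3) fails, then $(K\ell)^3\epsilon^2\ge1/(16C_1^2)$ and the regret bound is trivial. So assume (3). Let $\bar u=\sum_j\lambda_ju^j$ and $d=\mathsf{opt}-\min_k\bar u_k\ge0$.

**Lemma 3.** *We have $d\le3K\ell\epsilon^2\le\epsilon$, and $g_i(\bar u)\le3$ for every $i$.*

*Proof.* Since $F_{\rm ent}\ge0$ on $\mathcal G$, the program in Step 1 has value at least $\mathsf{opt}$. Each $g_i$ is affine, so
$$d\le\sum_j\lambda_jF_{\rm ent}(u^j)\le\epsilon^2\ell\sum_ig_i(\bar u).$$
Write $w_i=\theta_i/(\gamma(\theta_i)+\epsilon)$ with $\theta_i\in\Delta$. Then
$$g_i(\bar u)\le1+\frac{\gamma(\theta_i)+d}{\gamma(\theta_i)+\epsilon}\le2+\frac d\epsilon.$$
Together these give $d\le2K\ell\epsilon^2+d/4$, and both claims follow. □

**The error to be repaired is small.** For the analysis, continue $\pi_{u^\circ}$ until time $T$. This trajectory agrees with the real one up to time $\lceil\tau\rceil$. For $t\in[T_1,T]$, let
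$$Y_t=Z_t-T_1\bar u-(t-T_1)u^\circ.$$
Apply Proposition 2 to each run of Step 2, and once more to the continuation from time $T_1$.

Note that $g_i\le2/\epsilon\le H$ on $\mathcal G$. If $n_j\le\lambda_jT_1+1$ are the run lengths, Lemma 3 gives
$$\sum_j\sqrt{g_i(u^j)Hn_j}\le\sqrt{KH(3T+KH)}.$$
The weight of $u^\circ$ is at least $1/K$, so $g_i(u^\circ)\le3K$. Rounding contributes at most $K^2/\epsilon\le K^2H$ to $\|Y_t\|_W$. Summing over $i$, and using $\sqrt{HT}=\epsilon T$ and $KH\le\epsilon T$, we obtain
$$\|Y_t\|_W\le C\ell^{3/2}K\big(KH+\sqrt{KHT}\big)\le C(K\ell)^{3/2}\epsilon T\le T_2/2. \tag{8}$$
The last inequality fixes $C_1$. By convexity, (8) extends from integer to real $t$.

**The new dual solution is nearly optimal.** Let $\hat\theta$ be a minimizer in (LP1) for the program of Step 3, and let $\hat\gamma=\gamma(\hat\theta)$. By (2), (4) and (8), the value of that program is at least
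$$T_1(\mathsf{opt}-d)-(\hat\gamma+\epsilon)T_2/2+T_2(\mathsf{opt}+\hat\gamma-\epsilon/2).$$
Evaluating (LP1) at a $\theta$ with $\gamma(\theta)=0$ shows that the value is at most $T\,\mathsf{opt}+\epsilon T_2/2$. Hence $\hat\gamma T_2\le2Td+3\epsilon T_2$. Lemma 3 gives $Td\le3\epsilon T_2$, so $\hat\gamma\le9\epsilon$.

The numbers $\rho(\hat\theta)-\hat\theta^\top u^j$ are nonnegative, and their $\lambda$-average is at most $\hat\gamma+d\le10\epsilon$. Since $u^\circ$ has weight at least $1/K$,
$$\hat\theta^\top u^\circ\ge\mathsf{opt}-10K\epsilon. \tag{9}$$

**Waiting and repairing are cheap.** By (LP1), $\hat\theta^\top\hat u^j=\rho_\epsilon(\hat\theta)$ for all $j$. Whether or not Step 4 is executed, we therefore have
$$Z_\tau+\sum_jy_j(\tau)\hat u^j\ge\zeta\mathbf 1,\qquad\text{where }\zeta=\hat\theta^\top Z_\tau+(T-\tau)\rho_\epsilon(\hat\theta).$$
By (2), (4), (8) and (9),
$$\begin{aligned}\zeta&\ge T_1(\mathsf{opt}-d)+(\tau-T_1)(\mathsf{opt}-10K\epsilon)-5\epsilon T_2+(T-\tau)(\mathsf{opt}-\epsilon/2)\\&\ge T\,\mathsf{opt}-(10K+8)\epsilon T_2.\end{aligned}$$

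Finally, apply Proposition 1 with $\kappa=\epsilon$ to each run of Step 5, conditionally on the history at its start. These runs have total length at most $T_2$. Since $D=\epsilon^4T$,
$$T\cdot\mathrm{Reg}\le(10K+8)\epsilon T_2+K+C\ell^{3/2}K\sqrt{DT_2/\epsilon}\le C(K\ell)^3\epsilon^2T.$$
We used Proposition 2 at most $K+1$ times and Proposition 1 at most $K-1$ times. The total failure probability is at most $6K^2T2^{-\ell}\le\delta$. ∎

## A. Proofs of Lemmas 1 and 2

### A.1. An Auxiliary Result

**Lemma 4.** *Let $(x_t)$ be a finite Markov chain with kernel $P$, relative to a filtration $(\mathcal F_t)$. Suppose $f=h-Ph$, with $|f|\le1$ and $|h|\le B$. Let $\sigma$ be a bounded random time with $\{\sigma\ge t\}\in\mathcal F_t$. Then*
$$\Big|\mathbb E\sum_{t\le\sigma}f(x_t)\Big|\le2B,\qquad\mathbb E\Big|\sum_{t\le\sigma}f(x_t)\Big|\le3B+\sqrt{2B\,\mathbb E\sigma}.$$

*Proof.* The sum equals $h(x_1)-h(x_{\sigma+1})+M$, where $M=\sum_{t\le\sigma}[h(x_{t+1})-Ph(x_t)]$ is a stopped martingale. Since $h^2-(Ph)^2=f\cdot(h+Ph)\le2B$, telescoping gives
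$$\mathbb EM^2=\mathbb E\sum_{t\le\sigma}\big[h(x_{t+1})^2-(Ph(x_t))^2\big]\le B^2+2B\,\mathbb E\sigma.$$
Both claims follow. □

### A.2. Proof of Lemma 1

Since $T\ge D$, we have $L\ge D$. Call a branch *closed* if $\pi$ stays at all of its states. In any other branch, each stay step leads with probability at least $1/(KL)$ to a state where $\pi$ leaves. From such a branch, the hub is therefore reached in expected time at most $KL+1$. Let $i^*$ be the branch that $\pi$ chooses at the hub.

**Case 1: $s$ lies in a closed branch, or $i^*$ is closed.** Under $\pi$, the state is absorbed in a closed branch $i$ determined by $(\pi,s)$. This takes expected time at most $KL+D$. The next redraw takes expected time $L$, and afterwards the regime always equals $\tilde r_t$.

Set $u(\pi,s)=(1-\beta)e_i+\beta\mathbf 1/K$. Each summand has $\ell_1$ norm at most $2$, and all summands after that redraw vanish. So the expectation is at most $C_KL$, which suffices because $L\ge D$.

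**Case 2: otherwise.** From every state reachable from $s$, the hub is reached in expected time at most $KL+1$. The chain on these states has a unique stationary distribution. Let $u(\pi,s)$ be its mean reward, and let $\mu$ be its probability of an idle step.

Between consecutive arrivals at the hub from a branch, there are on average $D$ idle steps and at most $KL$ other steps. Hence $\mu\ge D/(D+KL)$.

Suppose $|f|\le1$ and $f$ has stationary mean zero. Let $h(x)$ be the expected sum of $f$, starting at $x$, before the hub is hit, so that $h=0$ at the hub. Then $|h|\le KL+1$ and $f=h-Ph$. At the hub, this identity says that the expected sum of $f$ over a return cycle is zero.

Let $\sigma=|I|$. Lemma 4, applied to the idle indicator minus $\mu$, gives $\mu\,\mathbb E\sigma\le\mathbb E\nu+2(KL+1)$. Thus
$$\mathbb E\sigma\le C_K(L/D)(\mathbb E\nu+L).$$

Next apply Lemma 4 to each coordinate of $V_t-u(\pi,s)$. Apply it also to each coordinate of $\xi_t$, with $h=L\xi$. This choice is valid because $\mathbb E[\xi_{t+1}|\mathcal F_t]=(1-1/L)\xi_t$. The expectation in Lemma 1 is then at most $C_K(L+\sqrt{L\,\mathbb E\sigma})$, and the claim follows. □

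### A.3. Proof of Lemma 2

The coins $\chi_t$ cut $\{1,\dots,n\}$ into $J$ stretches, of lengths $l_1,\dots,l_J$. Here $J-1$ is binomial with parameters $n-1$ and $1/L$. Chebyshev's inequality gives $\Pr[J>3n/L]\le L/n$. When $J\le3n/L$,
$$\sum_jl_j^2\ge n^2/J\ge nL/3.$$
Given its starting time, each length is dominated by a geometric variable with mean $L$ and third moment at most $6L^3$. Hence $\mathbb El_1\le L$ and $\mathbb E\sum_jl_j^3\le6L^3\,\mathbb EJ\le12nL^2$.

Condition on the coins. Replacing $\tilde r_1$ by a fresh uniform draw changes the sum by at most $2l_1$. The sum then becomes $\sum_jl_j\eta_j$, where the $\eta_j$ are i.i.d. with mean $0$, variance $1/K$ and $|\eta_j|\le1$.

We use the Berry–Esseen theorem. For a sum of independent centered variables, it bounds the Kolmogorov distance to the matching normal law by $C$ times the sum of third absolute moments, divided by the variance to the power $3/2$. The conditional probability in question is therefore at most
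$$C_K\left[\frac{x+l_1}{(\sum_jl_j^2)^{1/2}}+\frac{\sum_jl_j^3}{(\sum_jl_j^2)^{3/2}}\right].$$
Averaging over the coins gives the bound
$$\frac Ln+C_K\left[\frac{x+L}{\sqrt{nL}}+\frac{nL^2}{(nL)^{3/2}}\right]\le C_K\frac{x+L}{\sqrt{nL}}.\qquad\square$$

## B. Proofs of Propositions 1 and 2

Lemma 5 shows that a convex bonus controls the expected reward from every starting state. Lemma 6 converts such control into concentration. We write $\mathbb E_s$ for expectation from state $s$.

### B.1. Auxiliary Results

**Lemma 5.** *Suppose $\|\nabla F\|_1\le1$ on $\mathcal G$, and let $u$ be $F$-optimal. Under $\pi_u$, for every state $s$ and every $n\ge1$, there is $u'\in\mathcal G$ with*
$$\|\mathbb E_sZ_n-nu'\|_\infty\le D,\qquad F(u')-F(u)-\nabla F(u)^\top(u'-u)\le4D/n.$$

*Proof.* Summing (1) along the trajectory gives
$$\phi^\top\mathbb E_sZ_n\le n\rho(\phi)+D\|\phi\|_1\qquad\forall\phi\in\mathbb R^K.$$
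The right side is the support function of the convex set $n\mathcal G+[-D,D]^K$. So $\mathbb E_sZ_n$ lies in this set, which provides $u'$.

Let $\vartheta=\theta+\nabla F(u)$ be the vector that defines $\pi_u$. Then $\|\vartheta\|_1\le2$. By $F$-optimality, every $u''\in\mathcal G$ satisfies
$$\vartheta^\top(u-u'')\ge F(u'')-F(u)-\nabla F(u)^\top(u''-u)\ge0. \tag{10}$$
In particular, $\rho(\vartheta)=\vartheta^\top u$. Since $\pi_u$ is greedy for $\vartheta$, (1) gives $\vartheta^\top\mathbb E_sZ_n\ge n\vartheta^\top u-2D$. Hence $n\vartheta^\top(u-u')\le4D$. Now apply (10) with $u''=u'$. □

The next lemma adapts the dyadic method of Maxwell & Woodroofe (2000) and Peligrad et al. (2007).

**Lemma 6.** *Let $f$ be a function on a finite Markov chain, and let $m\ge1$ be an integer. Suppose that, for every state $s$,*
$$\mathbb E_s\sum_{t=1}^m|f(s_t)|\le B,\qquad\Big|\mathbb E_s\sum_{t=1}^nf(s_t)\Big|\le B\sqrt{n/m}\quad\forall n\ge m.$$
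*Then, from any state, with probability at least $1-T2^{-\ell}$,*
$$\Big|\sum_{t=1}^nf(s_t)\Big|\le C\ell^{3/2}B\big(1+\sqrt{n/m}\big)\qquad\forall n\le T.$$

*Proof.* In this proof, $\|\cdot\|_\ell$ is the $L^\ell$ norm of a random variable. Let $G=\sum_{t\le m}|f(s_t)|$. Then
$$G^\ell\le\ell!\sum_{t_1\le\dots\le t_\ell\le m}\ \prod_i|f(s_{t_i})|.$$
Sum out the indices from last to first, using the Markov property. This gives $\mathbb E_sG^\ell\le\ell!B^\ell$, so $\|G\|_\ell\le\ell B$.

Suppose first that $n=2^Jm\le T$, so that $J\le\ell$. At level $j\in\{0,\dots,J\}$, divide $[1,n]$ into consecutive blocks of length $2^jm$. For such a block $I$, let
$$X_I=\sum_{t\in I}f(s_t),\qquad\bar X_I=\mathbb E[X_I\,|\,s_{\min I}].$$
By hypothesis, $|\bar X_I|\le B2^{j/2}$. Define $d_I$ as follows.

- At level $0$, let $d_I=X_I-\bar X_I$. Then $\|d_I\|_\ell\le2\ell B$.
- At level $j\ge1$, let $I',I''$ be the two halves of $I$ in order, and let $d_I=\bar X_{I'}+\bar X_{I''}-\bar X_I$. This equals $\bar X_{I''}-\mathbb E[\bar X_{I''}|s_{\min I}]$, so $|d_I|\le2B2^{j/2}$.

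By telescoping, $X_{[1,n]}=\bar X_{[1,n]}+\sum_Id_I$. Within each level, the $d_I$ are martingale differences. For $\ell\ge2$, martingale differences satisfy $\|\sum d_I\|_\ell^2\le(\ell-1)\sum\|d_I\|_\ell^2$ (Rio, 2009). Therefore
$$\|X_{[1,n]}\|_\ell\le\big(1+2\ell^{3/2}+2J\sqrt\ell\big)B\sqrt{n/m}\le5\ell^{3/2}B\sqrt{n/m}.$$

For general $n\le T$, split $[1,n]$ into blocks of distinct lengths $2^jm$ and a remainder shorter than $m$. The bounds above hold from every state. Summing them gives $\|X_{[1,n]}\|_\ell\le C\ell^{3/2}B(1+\sqrt{n/m})$. By Markov's inequality, twice this bound is exceeded with probability at most $2^{-\ell}$. A union bound over $n$ completes the proof. □

We also need the Azuma–Hoeffding inequality. It shows that, with probability at least $1-2KTe^{-\ell}\ge1-KT2^{-\ell}$,
$$\Big\|\sum_{t\le n}\big(V_t-v(s_t,a_t)\big)\Big\|_\infty\le\sqrt{2\ell n}\qquad\forall n\le T. \tag{11}$$
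Below, $v(s)$ stands for $v(s,\pi_u(s))$, and $P$ is the kernel of $\pi_u$.

### B.2. Proof of Proposition 1

We have $\|\nabla F_\kappa\|_1\le\kappa\le1$ on $\mathcal G$. Lemma 5 gives $\kappa\|u'-u\|_2^2/(2K)\le4D/n$. Let $m=\lceil KD/\kappa\rceil\ge D$. For $n\ge m$,
$$\|\mathbb E_sZ_n-nu\|_\infty\le\sqrt{8mn}+D\le4\sqrt{mn}.$$
So Lemma 6 applies to $f(s)=v_k(s)-u_k$ with $B=4m$, for each $k$. Together with (11), it bounds $\|Z_n-nu\|_\infty$ by $C\ell^{3/2}\sqrt{mn}$ for $m\le n\le T$. For $n<m$, the deviation is at most $n\le\sqrt{mn}$. □

### B.3. Proof of Proposition 2

Fix $i$, and write $w=w_i$ and $g=g_i(u)$. Recall that $1\le g\le H$ and $\|w\|_1\le1/\epsilon$. For $x,y>0$, the inequality $\ln t\le t-1$ at $t=\sqrt{y/x}$ gives
$$x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2.$$
Lemma 5 with $F=F_{\rm ent}$ therefore yields $(\sqrt{g_i(u')}-\sqrt g)^2\le4H/n$. Hence $n|g_i(u')-g|\le4\sqrt{gHn}+4H$. Since $D\|w\|_1\le H$,
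$$|w^\top(\mathbb E_sZ_n-nu)|\le4\sqrt{gHn}+5H\qquad\forall s,n. \tag{12}$$

Let $b(s)=\rho(w)+h_w(s)-w^\top v(s)-Ph_w(s)$, which is nonnegative by (1). Decompose
$$w^\top(u-v(s))=f_1(s)+f_2(s),\qquad f_1=Ph_w-h_w,\qquad f_2=b-(g-1).$$

**Bounding $f_1$.** By telescoping, $|\mathbb E_s\sum_{t\le n}f_1(s_t)|\le D/\epsilon$ for all $s,n$. Also $f_1\le\rho(w)-w^\top v\le1/\epsilon$, so $|f_1|\le2/\epsilon-f_1$. Lemma 6 thus applies with $m=\lceil D\rceil$ and $B=5D/\epsilon$. It bounds the partial sums of $f_1$ by $C\ell^{3/2}(H+\sqrt{Hn})$.

**Bounding $f_2$.** By (12) and the telescoping bound,
$$\Big|\mathbb E_s\sum_{t\le n}f_2(s_t)\Big|\le4\sqrt{gHn}+6H\qquad\forall s,n.$$
Also $f_2\ge-g$, so $|f_2|\le f_2+2g$. Take $m=\lceil H/g\rceil$, for which $H\le gm\le2H$. Both hypotheses of Lemma 6 then hold with $B=16H$. It bounds the partial sums of $f_2$ by $C\ell^{3/2}(H+\sqrt{gHn})$.

Finally, by (11), the reward noise contributes at most $\sqrt{2\ell n}/\epsilon\le\sqrt{2\ell Hn}$. We add the three bounds and take a union bound over (11) and the $2K$ applications of Lemma 6. This proves the proposition. □
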